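# ASYMPTOTICS OF THE MOMENT ESTIMATOR IN DENSE RANDOM GRAPH MODELS WITH VERTEX STRENGTHS AND TRIANGLES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the moment estimator, which is also the maximum likelihood estimator, in the dense random graph model with a bounded strength parameter for each of $n$ vertices and a triangle parameter $\theta$. Its behavior is governed by the standard deviation $\sigma_n$ of the strengths. For every real $\theta$, including values at which the model has phase transitions, the estimator of $\theta$ is consistent and that of the strengths is consistent in mean square if $n\sigma_n^4/\log n\to\infty$. For $|\theta|<2$, the estimator of $\theta$ is consistent if and only if $n\sigma_n^4\to\infty$. When $n\sigma_n^4\to0$, as in an Erdős–Rényi graph, it is at most $-2+o_p(1)$ whatever the true value in $(-2,2)$. For $|\theta|<2$ and $\sigma_n$ bounded away from zero, we obtain the joint normal limit of the estimators, with an explicit bias. A corrected moment equation removes this bias and attains the information bound. For $|\theta|<2$, the corrected estimator is consistent with no condition on $\sigma_n$.

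*Key words and phrases:* Asymptotic normality, consistency, dependent edges, exponential random graph models, incidental parameters, moment estimators.

## 1. Introduction

Unequal degrees and an excess of triangles are two basic features of networks, and either can be mistaken for the other. The $\beta$-model describes the first by giving each vertex a strength. The Markov graphs of Frank and Strauss (1986) describe the second by using the triangle count as a sufficient statistic. To separate the two effects, one combines them in the model

$$
P_{\alpha,\theta}(A)=\exp\Big\{\sum_{i=1}^n\alpha_id_i+\frac{\theta}{n}T-\psi(\alpha,\theta)\Big\}.\tag{1.1}
$$

Here $A=(a_{ij})$ is the adjacency matrix of a simple undirected graph, $d_i$ is the degree of vertex $i$, and $T$ is the number of triangles. The factor $1/n$ is the usual scaling for dense graphs. The moment estimator $(\hat\alpha,\hat\theta)$ equates the expectations of $d_1,\dots,d_n$ and $T$ with their observed values. It coincides with the maximum likelihood estimator (MLE).

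The theory for independent edges is well developed. Chatterjee, Diaconis, and Sly (2011) proved uniform consistency in the $\beta$-model, and Yan and Xu (2013) proved asymptotic normality. Yan, Qin, and Wang (2016) obtained both properties for moment estimators under general edge distributions. With covariates, the common parameters have an asymptotic bias (Fernández-Val and Weidner (2016); Graham (2017); Wang, Zhang, and Yan (2022)). Dzemski (2019) corrected a bias of this kind in a triangle test, whose null model has independent dyads.

Much less is known for dependent edges. With a single edge parameter, (1.1) can mix slowly, has first-order phase transitions for large positive $\theta$, and loses its symmetry for large negative $\theta$ (Bhamidi, Bresler, and Sly (2011); Chatterjee and Diaconis (2013)). For that homogeneous model, Fang et al. (2024) and Winstein (2026) studied fluctuations, and Mukherjee, Sen, and Wu (2026) studied pseudo-likelihood estimation. Xu and Mukherjee (2024) tested for vertex effects in a two-star model. Stewart and Schweinberger (2020) proved consistency of pseudo-likelihood estimators with $n$ degree parameters, in models whose dependence is confined by overlapping subpopulations. These results do not cover the moment estimator in (1.1).

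Yan, Qin, and Wang (2016, Section 4) suggested that correct moment conditions should give consistency under dependence. They left open the case in which triangles enter the equations, and named three obstacles: increasing dimension, dependent edges, and degeneracy. See also Fienberg (2012).

We address this problem for bounded strengths. The deciding quantity is the standard deviation $\sigma_n$ of $\alpha_1,\dots,\alpha_n$, and there are three main results.

1. Phase transitions do not prevent consistency. For every $\theta$, it is enough that $n\sigma_n^4/\log n\to\infty$.
2. Correct moment conditions are not sufficient for consistency. For $|\theta|<2$, the estimator $\hat\theta$ is consistent exactly when $n\sigma_n^4\to\infty$. Below this threshold the model suffers from the phenomenon of Neyman and Scott (1948), although each vertex has $n-1$ observations.
3. For $|\theta|<2$, an explicit correction restores consistency. If $\sigma_n$ is also bounded away from zero, we obtain the limiting distribution of both estimators, and the corrected one is efficient.

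To our knowledge, no limiting distribution of the MLE was known for a model with $n$ degree parameters and an unrestricted triangle count.

The rest of the paper is arranged as follows. Section 2 states the results, Section 3 gives applications, and Section 4 describes what remains open. All proofs are in the Appendices.

## 2. Main Results

### 2.1. Notation and preliminaries

Let $N=n(n-1)/2$. We identify $y\in\mathbb R^N$, indexed by pairs of vertices, with a symmetric matrix with zero diagonal. We write $\langle y,y'\rangle=\sum_{i<j}y_{ij}y'_{ij}$, and $y^2$ for the matrix square with its diagonal removed. Put $t(y)=\operatorname{tr}(y^3)/(6n)$, so that $T/n=t(A)$. The Euclidean and maximum norms of vectors, and the operator norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. For $u\in\mathbb R^n$ with mean $\bar u$, let $\sigma(u)^2=n^{-1}\sum_i(u_i-\bar u)^2$, and put $\sigma_n=\sigma(\alpha)$.

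Let $B$ be the $n\times N$ incidence matrix, so that $d=BA$ and $(B^\top\alpha)_{ij}=\alpha_i+\alpha_j$. We write $e\sim f$ if the pairs $e,f$ share exactly one vertex. In that case $h(e,f)$ is the third side of their triangle. Define

$$
\mathcal M=\{By:y\in(0,1)^N\},\qquad \mathcal M_\epsilon=\{By:y\in[\epsilon,1-\epsilon]^N\}.
$$

If $d\in\mathcal M$, then for each $\theta'$ the degree equations have a unique solution $\hat\alpha(\theta')$. The function

$$
U(\theta')=T/n-E_{\hat\alpha(\theta'),\theta'}(T/n)
$$

is the derivative of the profile log-likelihood. It is continuous and strictly decreasing, and $\hat\theta$ is its zero.

Let $\Lambda(s)=e^s/(1+e^s)$. For $|\theta|<2$, the equation

$$
q=\Lambda(B^\top\alpha+\theta q^2/n),\tag{2.1}
$$

read entrywise, has a unique solution in $[0,1]^N$. Indeed, its right side is a contraction in $\|\cdot\|_\infty$ with constant $|\theta|/2$. Put $v_e=q_e(1-q_e)$, $V=\operatorname{diag}(v_e)$, and $g=q^2/n$. Let $K_{ef}=q_{h(e,f)}/n$ if $e\sim f$, and $K_{ef}=0$ otherwise. Define

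$$
W=(V^{-1}-\theta K)^{-1},\quad J=BWB^\top,\quad \gamma=J^{-1}BWg,\quad r=g-B^\top\gamma,\quad I=\langle r,Wr\rangle.\tag{2.2}
$$

The matrices $W$ and $J$ approximate the covariance matrices of $A$ and $d$. The number $I$ measures how far the common-neighbor counts are from being additive in the two vertices.

The map $\alpha\mapsto\mu=Bq$ is a diffeomorphism onto $\mathcal M$ (Appendix A). We therefore regard $\alpha$ and all these quantities as functions of $(\mu,\theta)$. A dot denotes the derivative in $\theta$ with $\mu$ fixed. Let

$$
\Delta(\mu,\theta)=\tfrac12\operatorname{tr}(J^{-1}\dot J).\tag{2.3}
$$

When arguments are omitted, quantities are evaluated at the true parameter. The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.2. Asymptotic results

Assume that $A\sim P_{\alpha,\theta}$, where the parameters may depend on $n$. We use two conditions.

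(C1) $\|\alpha\|_\infty\le L$ and $|\theta|\le L$ for an arbitrary constant $L$.

(C2) $\theta$ stays in a compact subset of the interior of a fixed closed interval $\Theta\subset(-2,2)$.

The first theorem does not use (C2), and it needs neither rapid mixing nor a unique phase.

**Theorem 1.** *Assume (C1) and $n\sigma_n^4/\log n\to\infty$. There is a constant $C$ such that the following hold with probability approaching one.*

(1) *The moment estimator exists, and*

$$
(\hat\theta-\theta)^2+\frac1n\|\hat\alpha-\alpha\|^2\le \frac{C\log n}{n\sigma_n^4}.\tag{2.4}
$$

(2) *Let $\delta\ge C(\log n/n)^{1/2}$. Then $|\hat\alpha_i-\alpha_i|\le3\delta$ for every $i$ such that each of $[\alpha_i-2\delta,\alpha_i-\delta]$ and $[\alpha_i+\delta,\alpha_i+2\delta]$ contains more than $C\log n/(\sigma_n^4\delta^2)$ of the strengths.*

For example, suppose the empirical distribution of the strengths converges to a law supported on a whole interval of positive length. Then part (2) gives uniform consistency over the vertices whose strengths stay away from the two endpoints.

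The remaining results rest on an expansion of the profile score.

**Proposition 1.** *Assume (C1) and (C2), and let $Z=\langle r,A-EA\rangle$. Then $Z=O_p(I^{1/2})$ and, uniformly in $\theta'\in\Theta$,*

$$
U(\theta')=Z-\Delta(\mu,\theta)+\kappa(\mu,\theta)-\kappa(\mu,\theta')-\int_\theta^{\theta'}I(d,s)\,ds+o_p(n),\tag{2.5}
$$

*where $\kappa$ is given in (A.3). The functions $\Delta$ and $\kappa$, and their derivatives in $\theta$, are $O(n)$.*

We define the *corrected moment estimator* $(\tilde\alpha,\tilde\theta)$ by letting $\tilde\theta$ be any solution in $\Theta$ of

$$
U(\theta')+\Delta(d,\theta')=0,\tag{2.6}
$$

and putting $\tilde\alpha=\hat\alpha(\tilde\theta)$. This adds $\frac12\log\det J$ to the profile log-likelihood, as in the modification of Barndorff-Nielsen (1983).

**Theorem 2.** *Assume (C1) and (C2). The moment estimator exists with probability approaching one, and $\hat\theta-\theta=o_p(1)$ if and only if $n\sigma_n^4\to\infty$. More precisely, the following hold.*

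(1) *If $n\sigma_n^4\to\infty$, then*

$$
\hat\theta-\theta=O_p\Big(\frac1{n\sigma_n^4}\Big),\qquad \|\hat\alpha-\alpha\|_\infty=O_p\Big(\sqrt{\frac{\log n}{n}}+\frac1{n\sigma_n^4}\Big).
$$

*If also $\sigma_n\to0$, then $P\{c\le n\sigma_n^4(\theta-\hat\theta)\le C\}\to1$.*

(2) *If $n\sigma_n^4=O(1)$, then $P(\hat\theta\le\theta-c)\to1$ for some $c>0$. If $n\sigma_n^4\to0$, then $P(\hat\theta<-2+\epsilon)\to1$ for every $\epsilon>0$.*

(3) *With no condition on $\sigma_n$, the corrected estimator exists with probability approaching one, and $|\tilde\theta-\theta|+\|\tilde\alpha-\alpha\|_\infty=o_p(1)$.*

**Theorem 3.** *Assume (C1) and (C2), and fix $k\ge1$.*

(1) *If $n\sigma_n^8\to\infty$, then $\big(J_{ii}^{1/2}(\hat\alpha_i-\alpha_i)\big)_{i\le k}$ is asymptotically standard multivariate normal.*

(2) *If $\liminf\sigma_n>0$, then $I\asymp n^2$, and each of the vectors*

$$
\Big(\big(J_{ii}^{1/2}(\hat\alpha_i-\alpha_i)\big)_{i\le k},\ I^{1/2}(\hat\theta-\theta+\Delta/I)\Big),\qquad
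\Big(\big(J_{ii}^{1/2}(\tilde\alpha_i-\alpha_i)\big)_{i\le k},\ I^{1/2}(\tilde\theta-\theta)\Big)
$$

*is asymptotically standard multivariate normal. This remains true if $J,I,\Delta$ are evaluated at $(d,\hat\theta)$. Moreover, $1/I$ is asymptotically equivalent to the Cramér–Rao bound for $\theta$ when $\alpha$ is unknown.*

**Remark 1.** Lemma A.5 shows that $\Delta/I^{1/2}\asymp\sigma_n^{-2}$ when $\sigma_n$ is a sufficiently small positive constant. The bias of the uncorrected estimator can therefore be an arbitrarily large number of standard errors.

Theorem 1 is proved in Appendix B. It combines a variance lower bound of the type in Cacoullos (1982) with a Hellinger covering argument (Wong and Shen (1995)) and the symmetry of $\psi$. The lower bound holds for every $\theta$ because it uses only the conditional law of a single edge. Conditional centering was used for the same purpose by Chatterjee (2007), and Comets (1992) proved consistency under phase transitions for lattice models of fixed dimension.

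Proposition 1 is proved in Appendix C by a second-order mean-field expansion, in the spirit of Plefka (1982). Theorems 2 and 3 are proved in Appendix D.

## 3. Applications

### 3.1. Erdős–Rényi graphs

Taking $\theta=0$ and equal strengths in Theorem 2 gives the following.

**Corollary 1.** *Let $A$ be an Erdős–Rényi graph with fixed edge probability $p\in(0,1)$. Then $\hat\theta\le-2+o_p(1)$, whereas $\tilde\theta=o_p(1)$.*

Thus a correctly specified model, fitted by maximum likelihood, reports strong avoidance of triangles in a graph with independent edges. To see the reason, put $x_{ij}=a_{ij}-p$ for $i\ne j$. Then

$$
T=(\text{an affine function of }d)+\frac p2\sum_i\{d_i-(n-1)p\}^2+\frac16\operatorname{tr}(x^3).
$$

The fitted model takes the observed degrees as its means and adds fresh noise to them. This raises the expectation of the middle term by $(p/2)\sum_i\operatorname{Var}(d_i)\asymp n^2$. A unit change in $\theta$ also moves the expectation of $T$ by order $n^2$, so the error in $\hat\theta$ does not vanish.

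### 3.2. Testing for transitivity in the β-model

At $\theta=0$ we have $W=V$, and $q(d,0)$ is the matrix of fitted probabilities in the $\beta$-model. The vector $r$ is the residual from a weighted regression of $q^2/n$ on vertex effects. By Lemma A.4,

$$
I=\sum_{i<j}v_{ij}r_{ij}^2,\qquad
\Delta=\frac12\sum_i\frac{n^{-1}\sum_{j\ne k}v_{ij}v_{ik}q_{jk}+\sum_jv_{ij}(1-2q_{ij})r_{ij}}{\sum_jv_{ij}}+O(1).
$$

Taking $\theta'=0$ in Proposition 1 and applying Lemma C.1 gives the null distribution and local power of a triangle test.

**Corollary 2.** *Assume (C1), $\liminf\sigma_n>0$, and $\theta=O(1/n)$. Then*

$$
\frac{T/n-t(q(d,0))+\Delta(d,0)}{I(d,0)^{1/2}}-\theta I^{1/2}\xrightarrow{d}N(0,1).
$$

The case $\theta=0$ is an undirected analogue of the test of Dzemski (2019). Theorem 3 extends it to confidence intervals for nonzero $\theta\in(-2,2)$.

### 3.3. Star statistics

Yan, Qin, and Wang (2016) also mention $k$-stars. Suppose that $\sum_i\binom{d_i}{k}$, with $2\le k\le n-1$, is added to the degrees as a sufficient statistic. Then the moment equations never have a solution. The sequence $j\mapsto\binom jk$ is convex and not affine on $\{0,\dots,n-1\}$, and every degree has full support under the model. If the degree equations hold, Jensen's inequality makes the expected number of $k$-stars strictly larger than the observed number.

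## 4. Discussion

In the dense model (1.1), heterogeneity of the degrees is what makes the moment estimator of transitivity work. For $|\theta|<2$, the information on $\theta$ has order $n^2\sigma_n^4$ when this exceeds $n$, while estimating the strengths shifts the score by $O(n)$. The threshold $\sigma_n\asymp n^{-1/4}$ is where the two balance.

Several questions remain open. For $|\theta|\ge2$ we prove only Theorem 1. It has an extra logarithm, gives no limiting distribution, and does not control the most extreme strengths. For $|\theta|<2$ and $n\sigma_n^4\to0$, we bound $\hat\theta$ from above but do not identify its limit, because $\hat\theta$ leaves the range in which our expansion is proved. We also do not derive the distribution of $\tilde\theta$ when $\sigma_n\to0$. Finally, (C1) excludes sparse graphs.

## Appendix A. Preliminaries

A *box* is a set of parameters on which $\|\alpha\|_\infty$ and $|\theta|$ are bounded by a constant. For a function $F$ of the graph, let $\partial_eF$ be its value with $a_e=1$ minus its value with $a_e=0$. Given all other edges, $a_e=1$ with probability

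$$
\pi_e=\Lambda\{(B^\top\alpha)_e+\theta(A^2)_e/n\}.
$$

Put $w_e=\pi_e(1-\pi_e)$ and $\xi_e=a_e-\pi_e$. Conditioning on the other edges gives

$$
E(\xi_eF)=E(w_e\partial_eF),\qquad E(\xi_eF/w_e)=E(\partial_eF).\tag{A.1}
$$

In a box, $c\le\pi_e\le1-c$. Also, $\partial_f\pi_e$ is $O(1/n)$ if $f\sim e$ and is zero otherwise. We often use $BB^\top=(n-2)\mathrm{Id}+\mathbf 1\mathbf 1^\top$, which gives $\|(BB^\top)^{-1}\|_\infty\le C/n$.

**Lemma A.1.** *In a box, $\operatorname{Var}F\ge c\|E\partial F\|^2$ for every $F$. Moreover, $m=Ed$ satisfies $(m_i-m_j)(\alpha_i-\alpha_j)\ge cn(\alpha_i-\alpha_j)^2$, and hence $\sigma(m/n)\ge c\sigma(\alpha)$.*

**Proof.** Let $\zeta_e=\xi_e/w_e$. By (A.1), $E\zeta_e\zeta_f=E\partial_e\zeta_f$. This is $O(1)$ if $e=f$, is $O(1/n)$ if $e\sim f$, and is zero otherwise. Hence $E\langle\phi,\zeta\rangle^2\le C\|\phi\|^2$ for deterministic $\phi$. With $\phi=E\partial F$,

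$$
\|\phi\|^2=\operatorname{Cov}(\langle\phi,\zeta\rangle,F)\le C\|\phi\|(\operatorname{Var}F)^{1/2}.
$$

Taking $F=b^\top d$ shows that the Hessian of $\psi$ in $\alpha$ has eigenvalues at least $cn$. Exchanging $\alpha_i$ and $\alpha_j$ exchanges $m_i$ and $m_j$. Strong convexity between these two parameter values gives the second claim. ∎

**Lemma A.2.** (1) *Under (C1), $P(d\in\mathcal M_\epsilon)\to1$ for some $\epsilon>0$.*

(2) *If $By\in\mathcal M_\epsilon$ and $\|\Lambda^{-1}(y)-B^\top\alpha\|_\infty\le L'$, then $\|\alpha\|_\infty\le C(\epsilon,L')$.*

Part (2) applies with $L'=|\theta|$ to both $y=EA$ and $y=q$.

**Proof.** Order the pairs, and let $\tilde\pi_e\in[c,1-c]$ be the conditional probability of $a_e=1$ given the earlier pairs. By Azuma's inequality, $\|d-B\tilde\pi\|_\infty=O_p(\sqrt{n\log n})$. The vector $\tilde\pi+B^\top(BB^\top)^{-1}(d-B\tilde\pi)$ has row sums $d$ and is uniformly within $o_p(1)$ of $\tilde\pi$. This proves (1).

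For (2), write $By=By'$ with $y'\in[\epsilon,1-\epsilon]^N$, and put $u=B^\top\alpha$. Then $\langle u,y-y'\rangle=0$, while $u_e(y_e-y'_e)\ge\epsilon|u_e|/2-C$. Thus $\sum_e|u_e|\le Cn^2$. Since $\alpha=(BB^\top)^{-1}Bu$, we get $\sum_j|\alpha_j|\le Cn$. So all but $\epsilon n/4$ of the $\alpha_j$ are bounded by a constant. Because $(By)_i/(n-1)\in[\epsilon,1-\epsilon]$, every $\alpha_i$ must then be bounded. ∎

**Lemma A.3.** *Let $Y$ be a random element of $[0,1]^N$, and let $m=E(BY)$. Then*

$$
\min_b\|EY^2/n-B^\top b\|\ge \{n\sigma(m/n)^2-C\}/\sqrt2.
$$

**Proof.** The minimizer satisfies $\|b\|_\infty\le C$. Let $z=m-\bar m\mathbf 1$, and suppose $z\neq0$. We have $E\|Yz\|^2\ge(m^\top z)^2/n=\|z\|^4/n$ and $\sum_{i\ne j}z_iz_j(b_i+b_j)=-2\sum_iz_i^2b_i$. Therefore

$$
\sum_{i\ne j}z_iz_j(EY^2/n-B^\top b)_{ij}\ge\|z\|^4/n^2-C\|z\|^2.
$$

The left side is at most $\sqrt2\|z\|^2\|EY^2/n-B^\top b\|$, and $\|z\|^2=n^3\sigma(m/n)^2$. ∎

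In the rest of this appendix, $\theta\in\Theta$. Since $V^{-1}\succeq4\,\mathrm{Id}$ and $\|\theta K\|\le2|\theta|<4$, the function

$$
\theta t(y)-\sum_e\{y_e\log y_e+(1-y_e)\log(1-y_e)\}
$$

is strictly concave on $[0,1]^N$. For $\mu\in\mathcal M$, its maximizer subject to $By=\mu$ is interior, and the Lagrange equation is (2.1). Thus $\alpha\mapsto\mu$ is a bijection onto $\mathcal M$. Differentiating (2.1) gives $\mathrm dq=W(B^\top \mathrm d\alpha+g\,\mathrm d\theta)$, and so

$$
\mathrm d\alpha=J^{-1}\mathrm d\mu-\gamma\,\mathrm d\theta,\qquad \mathrm dq=WB^\top J^{-1}\mathrm d\mu+Wr\,\mathrm d\theta.\tag{A.2}
$$

Define $M(\mu,\theta)=t(q)$. Define also

$$
\begin{aligned}
\rho_{ij}&=\theta\sum_{k\ne i,j}W_{ik,kj}+\frac{\theta^2}2(1-2q_{ij})\Big\{n(KWK)_{ij,ij}+\frac{(v^2)_{ij}}n\Big\},\\
\kappa&=\frac1n\langle Wr,\rho\rangle+\frac12\operatorname{tr}(KW)+\frac{\theta}{n}\,t(v).
\end{aligned}\tag{A.3}
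$$

**Lemma A.4.** *The following hold uniformly on $\mathcal M_\epsilon\times\Theta$.*

(1) *The eigenvalues of $W$ and $J/n$ lie in $[c,C]$, and $(J^{-1})_{ij}=1_{\{i=j\}}/J_{ii}+O(n^{-2})$.*

(2) *The quantities $\alpha,q,\gamma,r,\rho,W,J/n,nJ^{-1}$ are bounded in $\|\cdot\|_\infty$, and $M/n^2,I/n^2,\Delta/n,\kappa/n$ are bounded. The same is true of their derivatives of any fixed order in $(\mu/n,\theta)$, with increments measured in $\|\cdot\|_\infty$.*

(3) *$\nabla_\mu M=\gamma$, $\dot M=I$, and $\nabla_\mu^2M=J^{-1}\dot JJ^{-1}$.*

**Proof.** By Lemma A.2, $\alpha$ is bounded, so $v_e\ge c$. This gives the eigenvalue bounds. Since $\|\theta VK\|_\infty\le|\theta|/2$, we also have $\|W\|_\infty\le C$.

Let $u$ be the $j$th column of $WB^\top$, and let $u_*=\max_{e\not\ni j}|u_e|$. A pair not containing $j$ is adjacent to two pairs containing $j$. The identity $W=V+\theta VKW$ therefore gives

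$$
u_*\le|\theta|(u_*+\|u\|_\infty/n)/2.
$$

Hence $u_*\le C/n$, and $|J_{ij}|\le C$ for $i\ne j$. If $Jb=b'$, then $\|b\|\le C\|b'\|/n$ and $J_{ii}|b_i|\le|b'_i|+C\sqrt n\|b\|$. Thus $\|J^{-1}\|_\infty\le C/n$. With $D=\operatorname{diag}(J_{ii})$, the identity $J^{-1}=D^{-1}-D^{-1}(J-D)J^{-1}$ completes (1).

Part (2) follows by induction on the order of the derivative. We use (A.2) and

$$
\mathrm dW=W\{\mathrm d(\theta K)-\mathrm d(V^{-1})\}W,\qquad \mathrm d(J^{-1})=-J^{-1}B(\mathrm dW)B^\top J^{-1}.
$$

For $\rho$ and $\kappa$ we also use

$$
W=V+\theta VKV+\theta^2VKWKV.\tag{A.4}
$$

The entries of $K$ and $KWK$, and their derivatives, are $O(1/n)$. By (A.4), the same holds for the off-diagonal entries of $W$.

Finally, $\mathrm dM=\langle g,\mathrm dq\rangle$ and $BWr=0$, which give the first two claims in (3). By (A.2), $\nabla_\mu\gamma=-\partial_\theta(J^{-1})$, which gives the third. ∎

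**Lemma A.5.** *Let $\tau=\sigma(\mu/n)$, $p=\bar\mu/(n-1)$, and $\nu=p(1-p)$. Uniformly on $\mathcal M_\epsilon\times\Theta$, we have $\tau\asymp\sigma(\alpha)$ and*

$$
cn\tau^2-C\le I^{1/2}\le C(n\tau^2+1),\tag{A.5}
$$

$$
\Delta=\frac{np\nu}{2(1-\theta p\nu)}+O(n\tau+1),\qquad \kappa-\Delta=n\Big(\frac{\theta\nu^3}6-\frac{p\nu}2\Big)+O(n\tau+1).\tag{A.6}
$$

**Proof.** Exchange two strengths, as in Lemma A.1, and use Lemma A.4(1). This gives $|\mu_i-\mu_j|\asymp n|\alpha_i-\alpha_j|$, so $\tau\asymp\sigma(\alpha)$. Next,

$$
I=\min_b\langle g-B^\top b,W(g-B^\top b)\rangle\asymp\min_b\|g-B^\top b\|^2.
$$

The lower bound in (A.5) is thus Lemma A.3 with $Y=q$.

Let the subscript $0$ denote evaluation at $(\bar\mu\mathbf 1,\theta)$. There $q_0$ has all entries equal to $p$, and $r_0=0$. By (A.2), $\|q-q_0\|\le Cn\tau$. Write the matrix $q$ as $p\mathbf 1\mathbf 1^\top+R$, so that

$$
\|R\|_F^2\le C(n^2\tau^2+n)\tag{A.7}
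$$

in the Frobenius norm. Off the diagonal, $q^2-R^2$ lies in the range of $B^\top$. Hence $I^{1/2}\le C\|R\|_F^2/n$, which proves the upper bound.

Let $|\cdot|_1$ denote the sum of the absolute values of all entries. Since $\dot q=Wr$, we have

$$
|q-q_0|_1+|\dot q|_1\le C(n^2\tau+n).
$$

Multiplication by a symmetric matrix that is bounded in $\|\cdot\|_\infty$ increases $|\cdot|_1$ by at most a constant factor. The resolvent identity and the formula for $\mathrm dW$ therefore give the same bound for

$$
|K-K_0|_1,\quad |W-W_0|_1,\quad |\dot W-W_0K_0W_0|_1,\quad |J-J_0|_1,\quad |\dot J-\dot J_0|_1.
$$

The entries of $J^{-1}$ and $K$, and the off-diagonal entries of $W$, are $O(1/n)$. It follows that $\Delta-\Delta_0$ and $\kappa-\kappa_0$ are $O(n\tau+1)$.

Now $K_0=(p/n)(B^\top B-2\,\mathrm{Id})$. On the range of $B^\top$, it has one eigenvalue $p(2n-4)/n$ and $n-1$ eigenvalues $p(n-4)/n$. On the orthogonal complement, it equals $-2p/n$. Since $W_0=(\nu^{-1}\mathrm{Id}-\theta K_0)^{-1}$, the number $2\Delta_0$ is the trace of $K_0W_0$ on the range of $B^\top$. Thus

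$$
2\Delta_0=\frac{np\nu}{1-\theta p\nu}+O(1),\qquad \operatorname{tr}(K_0W_0)=2\Delta_0-np\nu+O(1).
$$

Together with $t(v_0)/n=n\nu^3/6+O(1)$, this gives (A.6). ∎

## Appendix B. Proof of Theorem 1

Write $\eta=(\alpha,\theta)$, and let $\ell$ be the log-likelihood. By Lemma A.2, with probability approaching one $\hat\alpha(\theta')$ exists and is bounded by a constant $C_1\ge L$ for all $|\theta'-\theta|\le1$. Consider the box

$$
\mathcal B=\{(\alpha',\theta'):\|\alpha'\|_\infty\le C_1,\ |\theta'-\theta|\le1\}.
$$

For $\eta'=\eta+(b,b_0)\in\mathcal B$, put $\eta_s=\eta+s(b,b_0)$. Then $Ee^{\{\ell(\eta')-\ell(\eta)\}/2}=e^{-H}$, where

$$
H=\frac{\psi(\eta)+\psi(\eta')}2-\psi(\eta_{1/2})=\frac12\int_0^1\min(s,1-s)\operatorname{Var}_{\eta_s}(b^\top d+b_0T/n)\,ds.\tag{B.1}
$$

By Lemma A.1, the variance in (B.1) is at least $c\|B^\top b+b_0g_s\|^2$, where $g_s=E_{\eta_s}A^2/n$.

If $\sigma(\alpha+sb)<\sigma_n/4$, then $s\sigma(b)\in(3\sigma_n/4,5\sigma_n/4)$. Two such values of $s$ have ratio less than $5/3$. Hence $\sigma(\alpha+sb)\ge\sigma_n/4$ throughout at least one of the intervals $[1/8,1/6]$ and $[1/3,1/2]$. On that interval, Lemmas A.1 and A.3 and $n\sigma_n^2\to\infty$ give

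$$
\|B^\top b+b_0g_s\|\ge c|b_0|n\sigma_n^2.
$$

We also have $\sqrt{n-2}\,\|b\|\le\|B^\top b+b_0g_s\|+n|b_0|$. Since $\sigma_n\le L$, these bounds yield

$$
H\ge c\sigma_n^4(n^2b_0^2+n\|b\|^2).
$$

By Markov's inequality, $P\{\ell(\eta')\ge\ell(\eta)-1\}\le e^{1/2-H}$. Cover $\mathcal B$ by a grid of mesh $n^{-3}$, which has at most $e^{Cn\log n}$ points. The function $\ell$ is Lipschitz in $\|\cdot\|_\infty$ with constant $Cn^2$. A union bound shows that, with probability approaching one, every $\eta'\in\mathcal B$ with $\ell(\eta')\ge\ell(\eta)$ satisfies

$$
b_0^2+\|b\|^2/n\le C\log n/(n\sigma_n^4)=o(1).
$$

In particular, the profile log-likelihood at $\theta\pm1$ is less than $\ell(\eta)$, and hence less than its value at $\theta$. By concavity, its maximum is attained in $(\theta-1,\theta+1)$. The maximizer of $\ell$ then lies in $\mathcal B$, which proves (1).

For (2), let $\alpha_j>\alpha_i$, and obtain $\eta'$ by exchanging these two strengths. Then

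$$
\ell(\eta')-\ell(\eta)=(\alpha_j-\alpha_i)(d_i-d_j).
$$

By (B.1) and Lemma A.1, $P(d_j\le d_i)\le\exp\{-cn(\alpha_j-\alpha_i)^2\}$. Thus, with probability approaching one, $d_j>d_i$ for all pairs with $\alpha_j-\alpha_i\ge C(\log n/n)^{1/2}$. The fitted expected degrees equal $d$. By Lemma A.1 and symmetry, $d_j>d_i$ therefore implies $\hat\alpha_j>\hat\alpha_i$.

By (2.4), at most $C\log n/(\sigma_n^4\delta^2)$ vertices have an error exceeding $\delta$. So some $j$ with $\alpha_j\in[\alpha_i+\delta,\alpha_i+2\delta]$ has an error of at most $\delta$, and $\hat\alpha_i<\hat\alpha_j\le\alpha_i+3\delta$. The lower bound follows in the same way. ∎

## Appendix C. Proof of Proposition 1

All estimates in this appendix are uniform over a box with $\theta\in\Theta$.

The influence of $a_f$ on $\pi_e$ is at most $|\theta|/(4n)$ if $f\sim e$, and is zero otherwise. The row and column sums of the influence matrix are therefore at most $|\theta|/2<1$, which is Dobrushin's condition. Put $\mathcal E(F)=\sum_eE|\partial_eF|^2$. The Poincaré inequality of Wu (2006) and the concentration inequality of Külske (2003) give

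$$
\operatorname{Var}F\le C\mathcal E(F),\qquad P(|F-EF|>s)\le2\exp\Big(-\frac{cs^2}{\sum_e\max|\partial_eF|^2}\Big).\tag{C.1}
$$

We write $O_*(\cdot)$ for a bound that holds in $L^k$ for every fixed $k$.

By (C.1), $(A^2)_e-E(A^2)_e=O_*(n^{1/2})$. For $e\ne f$, (A.1) gives

$$
\operatorname{Cov}(a_e,a_f)=\operatorname{Cov}(\pi_e,\pi_f)+E(w_f\partial_f\pi_e)=O(1/n).
$$

Hence $EA^2=(EA)^2+O(1)$ entrywise. Taylor expansion of $Ea_e=E\pi_e$ now shows that $EA$ satisfies (2.1) up to $O(1/n)$. By contraction,

$$
\|EA-q\|_\infty\le C/n.\tag{C.2}
$$

Put $x=A-q$, $\chi=\pi-q$, and $z=A^2-q^2=nKx+x^2$. Then $z_e$ and $(x^2)_e$ are $O_*(n^{1/2})$, while $\chi_e$ and $w_e-v_e$ are $O_*(n^{-1/2})$. Furthermore,

$$
\chi_e=\frac{\theta v_ez_e}{n}+\frac{\theta^2v_e(1-2q_e)z_e^2}{2n^2}+O_*(n^{-3/2}),\tag{C.3}
$$

$$
\partial_f\chi_e=\frac{\theta}{n}v_ea_{h(e,f)}+O_*(n^{-3/2}),\qquad f\sim e.\tag{C.4}
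$$

Since $x=\chi+\xi$, (A.1) becomes

$$
E(x_eF)=E(\chi_eF)+E(w_e\partial_eF).\tag{C.5}
$$

**Lemma C.1.** *For deterministic $u\in\mathbb R^N$ and any $F$,*

$$
\operatorname{Cov}(\langle u,x\rangle,F)=\langle Wu,E\partial F\rangle+O\{n^{-1/2}\|u\|\,\mathcal E(F)^{1/2}\}.\tag{C.6}
$$

*If $\langle u,Wu\rangle\to1$ and $\|u\|_\infty\to0$, then $\langle u,A-EA\rangle\xrightarrow{d}N(0,1)$.*

**Proof.** Let $\phi=V^{-1}Wu$, so that $\phi-\theta KV\phi=u$. Then

$$
\langle u,x\rangle=\langle\phi,\xi\rangle+R,\qquad R=\langle\phi,\chi-\theta VKx\rangle.
$$

By (C.4),

$$
\partial_fR=\frac\theta n\sum_{e\sim f}\phi_ev_ex_{h(e,f)}+O_*\Big(n^{-3/2}\sum_{e\sim f}|\phi_e|\Big).
$$

For fixed $f$, the pairs $h(e,f)$ are distinct. So (C.1) and (C.2) give $E(\partial_fR)^2\le Cn^{-2}\sum_{e\sim f}\phi_e^2$. Summing over $f$ yields $\operatorname{Var}R\le C\|u\|^2/n$.

By (A.1), $E(\langle\phi,\xi\rangle F)=\sum_e\phi_eE(w_e\partial_eF)$. Replacing $w_e$ by $v_e$ and applying the Cauchy–Schwarz inequality proves (C.6).

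For the last claim, let $X=\langle u,A-EA\rangle$ and $F=e^{\mathrm isX}$. Then $\partial_eF=\mathrm isu_eF+O(u_e^2)$. By (C.6),

$$
E(Xe^{\mathrm isX})=\mathrm is\,Ee^{\mathrm isX}+o(1)
$$

uniformly for bounded $s$. Solving this differential equation gives $Ee^{\mathrm isX}\to e^{-s^2/2}$. ∎

**Lemma C.2.** *For $e\ne f$, we have $Ex_ex_f=W_{ef}+O(n^{-3/2})$. If $e,f,h$ form a triangle, then $Ex_ex_fx_h=\theta v_ev_fv_h/n+O(n^{-3/2})$. Finally, $\|Ex-W\rho/n\|_\infty=O(n^{-3/2})$.*

**Proof.** We first show that, for all $e,f$,

$$
Ez_ez_f=n^2(KWK)_{ef}+1_{\{e=f\}}(v^2)_e+O(n^{1/2}).\tag{C.7}
$$

The linear statistic $n(Kx)_e$ has a coefficient vector of norm $O(n^{1/2})$. Both it and $F=(x^2)_f$ have mean $O(1)$. Also, $\|E\partial F\|=O(n^{-1/2})$ and $\mathcal E(F)=O(n)$. Thus (C.6) gives the first term of (C.7), and bounds the products of linear and quadratic parts by $O(n^{1/2})$.

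For the product of the quadratic parts, let $e=ij$, $e_1=ik$, and $e_2=kj$. Two applications of (C.5) give

$$
\begin{aligned}
E(x_{e_1}x_{e_2}F)={}&E(\chi_{e_1}\chi_{e_2}F)+E\{w_{e_2}\partial_{e_2}(\chi_{e_1}F)\}\\
&+E(\chi_{e_2}w_{e_1}\partial_{e_1}F)+E\{w_{e_2}\partial_{e_2}(w_{e_1}\partial_{e_1}F)\}.
\end{aligned}
$$

Since $F=O_*(n^{1/2})$ and $|\partial_hF|\le1$ for all $h$, the first three terms are $O(n^{-1/2})$. Since $\partial_{e_2}\partial_{e_1}F=1_{\{e=f\}}$, the last term is $v_{e_1}v_{e_2}1_{\{e=f\}}+O(n^{-1/2})$. Summing over $k$ proves (C.7).

For $e\ne f$, (C.5) gives $Ex_ex_f=E\chi_e\chi_f+E(w_f\partial_f\chi_e)$. By (C.3), (C.4), and (C.7), this equals

$$
\theta^2(VKWKV)_{ef}+\theta(VKV)_{ef}+O(n^{-3/2}).
$$

The first claim follows from (A.4).

For a triangle, (C.5) gives

$$
Ex_ex_fx_h=E\chi_e\chi_f\chi_h+E\{w_h\partial_h(\chi_e\chi_f)\}+E\{w_f(\partial_f\chi_e)x_h\}.
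$$

The first two terms are $O(n^{-3/2})$. The third is $\theta v_ev_fv_h/n+O(n^{-3/2})$ by (C.4).

Finally, take expectations in (C.3), and use $Ex=E\chi$, the first claim, and (C.7). This gives $(V^{-1}-\theta K)Ex=\rho/n+O(n^{-3/2})$ entrywise. Multiplying by $W$ finishes the proof. ∎

**Proof of Proposition 1.** We have the exact identity

$$
T/n=M(\mu,\theta)+\gamma^\top(d-\mu)+\langle r,x\rangle+G,\qquad G=\tfrac12\langle x,Kx\rangle+t(x).\tag{C.8}
$$

Since $\partial_eG=z_e/n$, (C.1) gives $\operatorname{Var}G=O(n)$. By Lemma C.2 and (A.3),

$$
E(\langle r,x\rangle+G)=\kappa+O(n^{1/2}).
$$

By (C.2), $\|Ed-\mu\|_\infty\le C$. Taking expectations in (C.8) and using Lemma A.4, we obtain

$$
ET/n=M(Ed,\theta)+\kappa(Ed,\theta)+O(n^{1/2}),\qquad\|\alpha-\alpha(Ed,\theta)\|_\infty\le C/n.
$$

These bounds hold at every parameter in the box. By Lemma A.2, with probability approaching one they apply to $(\hat\alpha(\theta'),\theta')$ for all $\theta'\in\Theta$. At that parameter the expected degree sequence is $d$, so

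$$
U(\theta')=T/n-M(d,\theta')-\kappa(d,\theta')+O(n^{1/2}),\qquad\|\hat\alpha(\theta')-\alpha(d,\theta')\|_\infty\le C/n.\tag{C.9}
$$

We return to the true parameter. By (C.1) and (C.2),

$$
\|d-\mu\|_\infty=O_p(\sqrt{n\log n}),\qquad E\|d-\mu\|^2=O(n^2).\tag{C.10}
$$

Let $Q=J^{-1}\dot JJ^{-1}$ and $X=(d-\mu)^\top Q(d-\mu)$. Lemma A.4 gives

$$
M(d,\theta)=M(\mu,\theta)+\gamma^\top(d-\mu)+X/2+O_p(n^{1/2}\log^{3/2}n).
$$

We have $\|Q\|\le C/n$, and (C.6) gives $\|\operatorname{Cov}(d)-J\|=O(n^{1/2})$. Hence $EX=2\Delta+O(n^{1/2})$. By (C.1),

$$
\operatorname{Var}X\le CE\|B^\top Q(d-\mu)\|^2+C=O(n).
$$

Combining these estimates with (C.8) yields

$$
T/n-M(d,\theta)=Z+\kappa(\mu,\theta)-\Delta(\mu,\theta)+o_p(n).\tag{C.11}
$$

By Lemma A.4 and (C.10), $\kappa(d,\theta')-\kappa(\mu,\theta')=o_p(n)$ uniformly on $\Theta$. Since $\dot M=I$, (C.9) and (C.11) imply (2.5). Finally, $\operatorname{Var}Z\le C\|r\|^2\le CI$. ∎

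## Appendix D. Proofs of Theorems 2 and 3

By (C.10), $\sigma(d/n)=\sigma(\mu/n)+O_p(n^{-1/2})$. Lemma A.5 then gives, uniformly in $s\in\Theta$,

$$
cn\sigma_n^2-O_p(1)\le I(d,s)^{1/2}\le Cn\sigma_n^2+O_p(1).\tag{D.1}
$$

If $\sigma_n\to0$, then $Z=o_p(n)$. In that case (2.5) and (A.6) give, uniformly on $\Theta$,

$$
\frac{U(\theta')}n=\frac{(\theta-\theta')\nu^3}6-\frac{p\nu}{2(1-\theta'p\nu)}-\frac1n\int_\theta^{\theta'}I(d,s)\,ds+o_p(1).\tag{D.2}
$$

Here $p$ is bounded away from $0$ and $1$, and $p\nu\le4/27$.

**Proof of Theorem 2.** (1) In (2.5), all terms except the integral are $O_p(n)$. By (D.1), $U$ changes sign within $O_p\{1/(n\sigma_n^4)\}$ of $\theta$. This gives existence and the rate for $\hat\theta$. The rate for $\hat\alpha$ follows from (C.9), (C.10), and Lemma A.4.

If also $\sigma_n\to0$, put $\theta'=\hat\theta$ in (D.2). Then

$$
\int_{\hat\theta}^\theta I(d,s)\,ds=\frac{np\nu}{2(1-\theta p\nu)}+o_p(n),
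$$

and (D.1) gives the two-sided bound.

(2) If $n\sigma_n^4=O(1)$, then $\sup_{s\in\Theta}I(d,s)\le Cn$ with probability approaching one. By (D.2), $P\{U(\theta-c)<0\}\to1$ for a sufficiently small constant $c$.

If $n\sigma_n^4\to0$, the integral term in (D.2) is $o_p(1)$. We may enlarge $\Theta$ to contain any fixed $\theta'\in(-2,2)$. Since $\nu^2\le4p/27$,

$$
\frac{(\theta-\theta')\nu^3}6\le\frac{8p\nu}{81},\qquad\frac{p\nu}{2(1-\theta'p\nu)}\ge\frac{p\nu}3.
$$

Thus $P\{U(\theta')<0\}\to1$. As $U$ is decreasing, both claims in (2) follow once we show that $U$ takes a positive value.

Choose three disjoint vertex sets of size $m=2\lfloor n/6\rfloor$. Give their vertices signs $z_i=\pm1$ that sum to zero in each set. Put $Y_{ij}=z_iz_j$ if $i$ and $j$ lie in two different chosen sets, and $Y_{ij}=0$ otherwise. Then $BY=0$ and $t(Y)=m^3/n$.

For a small constant $c_0$, the vector $y=q(d,\theta)-c_0Y$ lies in $[0,1]^N$ and has $By=d$. By (A.7), the matrix $q(d,\theta)$ is within $o_p(n)$ of a constant matrix in Frobenius norm. Since $Y\mathbf 1=0$, (C.11) gives

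$$
t(y)=M(d,\theta)-c_0^3m^3/n+o_p(n^2)<T/n
$$

with probability approaching one.

The law $P_{\hat\alpha(\theta'),\theta'}$ maximizes entropy plus $\theta'ET/n$ among all laws with expected degrees $d$. Compare it with the law having independent edges with probabilities $y$. For $\theta'<0$, this gives

$$
E_{\hat\alpha(\theta'),\theta'}(T/n)\le t(y)+N\log2/|\theta'|.
$$

Hence $U(\theta')>0$ for sufficiently negative $\theta'$. This proves (2). The opening statement of the theorem follows from (1) and (2) by passing to subsequences.

(3) By passing to subsequences, we may assume that $\sigma_n\to0$ or that $\sigma_n\ge c$. In the first case, (D.2), (A.6), and Lemma A.4 give

$$
\frac{U(\theta')+\Delta(d,\theta')}n=\frac{(\theta-\theta')\nu^3}6-\frac1n\int_\theta^{\theta'}I(d,s)\,ds+o_p(1).
$$

In the second case, the left side of (2.6) is $-\int_\theta^{\theta'}I(d,s)\,ds+O_p(n)$, with $I(d,s)\ge cn^2$ with probability approaching one.

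In both cases, for each fixed $\delta>0$ and with probability approaching one, the left side of (2.6) has the sign of $\theta-\theta'$ for all $\theta'\in\Theta$ with $|\theta'-\theta|\ge\delta$. By continuity a solution exists, and every solution is consistent. The claim for $\tilde\alpha$ follows from (C.9), (C.10), and Lemma A.4. ∎

**Proof of Theorem 3.** If $n\sigma_n^8\to\infty$, Theorem 2(1) gives $\hat\theta-\theta=o_p(n^{-1/2})$. By (C.9), (A.2), and Lemma A.4,

$$
\hat\alpha_i-\alpha_i=\{J^{-1}B(A-EA)\}_i+o_p(n^{-1/2}).\tag{D.3}
$$

Let $u_i$ be $J_{ii}^{1/2}$ times the $i$th column of $B^\top J^{-1}$. Then $\|u_i\|_\infty=O(n^{-1/2})$, and Lemma A.4(1) gives

$$
\langle u_i,Wu_j\rangle=(J_{ii}J_{jj})^{1/2}(J^{-1})_{ij}=1_{\{i=j\}}+O(1/n).
$$

Lemma C.1 and the Cramér–Wold device prove (1).

Now let $\liminf\sigma_n>0$. Then $I\asymp n^2$ by Lemma A.5. The preceding proof shows that both $\hat\theta-\theta$ and $\tilde\theta-\theta$ are $O_p(1/n)$, so (D.3) also holds for $\tilde\alpha$. By Lemma A.4, replacing $(\mu,\theta)$ by $(d,\theta')$ with $\theta'-\theta=O_p(1/n)$ changes $I/n^2$, $\Delta/n$, $\kappa/n$, and $J_{ii}/n$ by $o_p(1)$. This justifies the plug-in statement. With (2.5), it also gives

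$$
\hat\theta-\theta=\frac{Z-\Delta}I+o_p(n^{-1}),\qquad\tilde\theta-\theta=\frac ZI+o_p(n^{-1}).
$$

Put $u_0=r/I^{1/2}$. Then $\|u_0\|_\infty=O(1/n)$ and $\langle u_0,Wu_0\rangle=1$. Since $BWr=0$, we have $\langle u_i,Wu_0\rangle=0$ for $i\ge1$. Lemma C.1 gives the joint limits.

The Cramér–Rao bound is the reciprocal of $\min_b\operatorname{Var}(T/n-b^\top d)$. By (C.8), the statistic $T/n-b^\top d$ differs from $\langle g-B^\top b,x\rangle$ by a term with variance $O(n)$. By (C.6),

$$
\operatorname{Var}\langle u,x\rangle=\langle u,Wu\rangle\{1+O(n^{-1/2})\}
$$

uniformly in $u$. The minimum is therefore $I\{1+o(1)\}$. ∎

## References

Barndorff-Nielsen, O. (1983). On a formula for the distribution of the maximum likelihood estimator. *Biometrika* **70**, 343-365.

Bhamidi, S., Bresler, G. and Sly, A. (2011). Mixing time of exponential random graphs. *Ann. Appl. Probab.* **21**, 2146-2170.

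Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.* **10**, 799-809.

Chatterjee, S. (2007). Estimation in spin glasses: A first step. *Ann. Statist.* **35**, 1931-1946.

Chatterjee, S. and Diaconis, P. (2013). Estimating and understanding exponential random graph models. *Ann. Statist.* **41**, 2428-2461.

Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* **21**, 1400-1435.

Comets, F. (1992). On consistency of a class of estimators for exponential families of Markov random fields on the lattice. *Ann. Statist.* **20**, 455-468.

Dzemski, A. (2019). An empirical model of dyadic link formation in a network with unobserved heterogeneity. *Rev. Econ. Statist.* **101**, 763-776.

Fang, X., Liu, S.-H., Shao, Q.-M. and Zhao, Y.-K. (2024). Normal approximation for exponential random graphs. arXiv:2404.01666.

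Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N,T$. *J. Econometrics* **192**, 291-312.

Fienberg, S. E. (2012). A brief history of statistical models for network analysis and open challenges. *J. Comput. Graph. Statist.* **21**, 825-839.

Frank, O. and Strauss, D. (1986). Markov graphs. *J. Amer. Statist. Assoc.* **81**, 832-842.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* **85**, 1033-1063.

Külske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.* **239**, 29-51.

Mukherjee, S., Sen, A. and Wu, Q. (2026). Joint parameters estimation in cubic tensor model. arXiv:2607.29619.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1-32.

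Plefka, T. (1982). Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A* **15**, 1971-1978.

Stewart, J. R. and Schweinberger, M. (2020). Pseudo-likelihood-based $M$-estimation of random graphs with dependent edges and parameter vectors of increasing dimension. arXiv:2012.07167.

Wang, Q., Zhang, Y. and Yan, T. (2022). Asymptotic theory in network models with covariates and a growing number of node parameters. arXiv:2207.09861.

Winstein, V. (2026). Wasserstein distances between ERGMs and Erdős–Rényi models. arXiv:2601.14170.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339-362.

Wu, L. (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.* **34**, 1960-1989.

Xu, Y. and Mukherjee, S. (2024). Signal detection in degree corrected ERGMs. *Bernoulli* **30**.

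Yan, T., Qin, H. and Wang, H. (2016). Asymptotics in undirected random graph models parameterized by the strengths of vertices. *Statist. Sinica* **26**, 273-293.

Yan, T. and Xu, J. (2013). A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. *Biometrika* **100**, 519-524.
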